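# Some notes on end-point limits and minimax approximations of elementary functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article we ask which real numbers can appear in the Remez based method for proving inequalities. The functions are written with rational numbers, $\pi$, arithmetic operations, $\exp$, $\log$, $\sin$ and $\arctan$, by a formula defined throughout the open interval. If $\arctan$ does not occur, we prove that every finite end-point limit is a closed-form constant, however deeply the sines are nested. If $\arctan$ is allowed, the limits are exactly the limit computable numbers, and Chaitin's $\Omega$ is the limit of a strictly monotone elementary function. The minimax errors are then exactly the non-negative left-c.e. numbers, and the minimax coefficients are exactly the differences of left-c.e. numbers.

---

This article is concerned with the constants of Malešević's method for proving inequalities [2], in the form given to it by Banjac, Makragić and Malešević [1].

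## 1. Mathematical fundamentals and the constants of the method

Let $f:[0,1]\to\mathbb R$ be continuous. In order to prove $f\ge0$, the method first finds real exponents $n,m$ for which
$$g(x)=\frac{f(x)}{x^n(1-x)^m}$$
has finite non-zero limits
$$\alpha=\lim_{x\to0+}g(x),\qquad \beta=\lim_{x\to1-}g(x).\tag{1}$$
Then $g$ extends continuously to $[0,1]$. The Remez algorithm is asked for the minimax polynomial $\hat P$ of $g$, of degree at most $d$, and for the error $\hat\delta=\max|g-\hat P|$. The inequality follows if
$$\hat P(x)-\hat\delta>0\qquad(0\le x\le1).\tag{2}$$

The article [1] points out, using Wang's theorem [23], that one step of this procedure leads to an undecidable problem. The theorems of Richardson [18] and Wang concern algorithms for a whole class of formulas. Our question concerns a single formula: *if $f$ is elementary, which numbers can $\alpha$, $\beta$, $\hat\delta$ and the coefficients of $\hat P$ be?* In practice end-point limits come out in closed form. For example, the exponent $\pi^2/12$ in [1] is the limit at $0$ of $\log\frac{\tan x}{x}\big/\log\frac{\pi^2}{\pi^2-4x^2}$. We shall see that this is guaranteed only in the absence of inverse trigonometric functions.

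An *expression* is built from variables, rational numbers and $\pi$ by the four arithmetic operations, $\exp$, $\log$, $\sin$ and $\arctan$. It is *defined* at a point if all its denominators are non-zero there and all arguments of logarithms are positive. We call a continuous $f:[0,1]\to\mathbb R$

- *elementary* if it is given on $(0,1)$ by an expression defined throughout $(0,1)$;
- *arctan-free* if this expression can be chosen without $\arctan$;
- *admissible* if it is elementary and exponents $n,m$ as in (1) exist.

Cosines, tangents and powers of positive quantities need no arctangent. In the spirit of Chow [7], the field $\mathcal C$ of *closed-form constants* is the smallest subfield of $\mathbb R$ which contains $\pi$ and is closed under $\exp$, $\sin$ and logarithms of positive numbers.

A real number is *computable* if an algorithm approximates it to any prescribed accuracy. It is *limit computable* if it is the limit of a computable sequence of rationals, and *left-c.e.* if that sequence can be chosen non-decreasing. Differences of left-c.e. numbers are called *weakly computable*. It is known [3, 22] that
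$$\mathcal C\subset\{\text{computable}\}\subsetneq\{\text{left-c.e.}\}\subsetneq\{\text{weakly computable}\}\subsetneq\{\text{limit computable}\}.$$
Chaitin's halting probability $\Omega$ is left-c.e. and not computable.

We use four known statements.

**Proposition 1.1** [9]. *The ordered real field with $\exp$ and the restrictions of $\sin$ to bounded segments is o-minimal. In particular, the germs at $+\infty$ of its definable functions of one variable form an ordered field closed under differentiation.*

**Proposition 1.2.** *Let $k\ni\pi$ be a subfield of $\mathbb R$ closed under $\exp$, $\sin$ and logarithms of positive numbers. A germ at $+\infty$ obtained from $k$ and $t$ by field operations, $\exp$, logarithms of positive germs and sines of bounded germs has a limit in $k\cup\{\pm\infty\}$.*

This goes back to Hardy [10] and Shackell [21]. It can be read off from the embedding of such germs into the field of logarithmic-exponential series [8], which respects the order and all these operations. Indeed, let $G_0$ be the group generated by $t,\log t,\log\log t,\dots$. Let $T_i$ consist of the series with coefficients in $k$ and monomials in $G_i$, and let $G_{i+1}$ be generated by $G_i$ and the exponentials of the purely infinite series in $T_i$. The Taylor series of $\exp z$, $\log(1+z)$, $\sin z$ and $\cos z$ have rational coefficients, so the field $\bigcup T_i$ is closed under the operations. The limit of a bounded series is its constant term.

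**Proposition 1.3** (Ax [4]). *Let $V$ be a derivation of a field of characteristic zero, with field of constants $C_V$. Let $x_1,\dots,x_p$, $p\ge1$, be $\mathbb Q$-linearly independent modulo $C_V$, and let $z_j\ne0$ satisfy $Vz_j=z_jVx_j$. Then $C_V(x_1,\dots,x_p,z_1,\dots,z_p)$ has transcendence degree at least $p+1$ over $C_V$.*

By a *tower* we mean one of the functions $e^t,e^{e^t},\dots$. A function $\mathbb N\to\mathbb N$ is *Kalmár elementary* if it is computable in time bounded by a tower. The last statement is a theorem of Mazzanti [15], in the form obtained in [17] (see also [12]).

**Proposition 1.4.** *Every Kalmár elementary function is a composition of natural constants, $x+y$, $2^x$ and $x\bmod y$, where $x\bmod0=x$.*

## 2. The numbers which appear in the method

We begin with expressions in which the arctangent does not occur.

**Theorem 2.1.** *Let $F(t)$ be an expression without $\arctan$, defined for all large $t$. If $F$ has a finite limit at $+\infty$, then this limit belongs to $\mathcal C$. Consequently, $n,m,\alpha,\beta\in\mathcal C$ for every admissible arctan-free function.*

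**Proof.** Let $\gamma$ be the limit. We replace the unbounded arguments of sines by new variables $u=(u_1,\dots,u_s)$. In the Appendix this produces a point $u^*\in\mathbb R^s$, a function $\Phi(t,u)$ defined for large $t$ and for $u$ near $u^*$, and a subset $Z$ of its domain, with the following properties.

**a)** Either $|\Phi(t,u)|\to\infty$ or $\Phi(t,u)\to A(u)$ as $t\to\infty$, uniformly near $u^*$. Here $A$ is an expression without $\arctan$, defined near $u^*$. If $A(u^*)=\gamma$, then $A=\gamma$ near $u^*$ (part $1^0$).

**b)** $Z$ contains a sequence along which $t\to\infty$ and $u\to u^*$ (part $3^0$).

**c)** $F(t)=\Phi(t,u)$ for $(t,u)\in Z$ (part $5^0$).

By b) and c), the second alternative in a) holds, and $A(u^*)=\gamma$. Hence $\gamma=A(r)\in\mathcal C$ for a rational point $r$ near $u^*$.

For an admissible arctan-free $f$ we apply this first to $-\log\big(f(1/t)^2\big)/(2\log t)\to n$, and then to $e^{n\log t}f(1/t)\to\alpha$. The other end-point is treated in the same way. $\square$

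**Remark 2.2.** The closest earlier result known to us is van der Hoeven's computation [11] of $\limsup\varphi(\sin F_1,\dots,\sin F_q)$, where $\varphi$ is algebraic and the $F_j$ are exp-log functions. See also [5, 20, 21]. The idea of treating independent phases as free variables belongs to this line of work. In Theorem 2.1 the phases may themselves oscillate, as in $\sin\exp(t\sin t^2)$, to any depth. The theorem needs no conjecture of Schanuel type. It does not provide an algorithm which finds the closed form.

With the arctangent the answer is very different. Call $q_k=2^{-k}(a(k)-b(k))$ a *Kalmár sequence* if $a$ and $b$ are Kalmár elementary.

**Proposition 2.3.** *For every Kalmár sequence there is an expression $F$, defined on $\mathbb R$, such that for all large $k$ and $t\in[k,k+1]$ the value $F(t)$ lies within $e^{-2t}$ of the segment with end-points $q_k,q_{k+1}$. If $q_{k+1}-q_k\ge2^{-k-1}$ for all $k$, then also $F'(t)\ge-e^{-2t}$ for large $t$.*

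**Proof.** Sums, products and compositions of towers are eventually bounded by a tower, and every tower $E$ eventually satisfies $E'\le E^{3/2}$.

$\mathbf{1^0}$ For natural $x,y$ we have $x\bmod y=x-y\lfloor x/y_1\rfloor$, where $y_1=y+\lfloor1/(y+1)\rfloor\ge1$. By Proposition 1.4, $q_k$ is therefore a term built from $k$ and integers by $+,-,\times$, $2^x$ and $\lfloor x/y\rfloor$, the last applied only to integers with $y\ge1$. Put
$$S(z,\varepsilon)=z-\frac12+\frac1\pi\arctan\frac{\sin\pi z\,\cos\pi z}{\sin^2\pi z+\varepsilon},$$
so that $S(z,0)=\lfloor z\rfloor$ for $z\notin\mathbb Z$. Fix $\nu\in\{0,1\}$ and make the replacements
$$k\mapsto2S\Big(\frac{t-\nu+1}2,\varepsilon\Big)+\nu,\qquad\Big\lfloor\frac xy\Big\rfloor\mapsto S\Big(\frac{(x+\frac12)y}{y^2+\varepsilon},\varepsilon\Big),\qquad2^x\mapsto e^{x\log2}.$$
Each subterm $p(k)$ becomes an expression $\tilde p(t,\varepsilon)$, defined for $t\in\mathbb R$ and $\varepsilon>0$. We claim that there is a tower $M$ such that
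$$|\tilde p-p(k)|+|\partial_t\tilde p|+\varepsilon|\partial_\varepsilon\tilde p|\le M(k)\,\varepsilon\tag{3}$$
whenever $k\ge1$, $k\equiv\nu\pmod2$, $|t-k|\le\frac23$ and $0<\varepsilon\le1/M(k)$.

For $p(k)=k$ this holds because $S(z,\varepsilon)-z$ is periodic in $z$ and smooth on the set $\operatorname{dist}(z,\mathbb Z)\ge\frac16$, $0\le\varepsilon\le1$. Each operation has been replaced by a function of $(x,y,\varepsilon)$ which gives the exact result at $(p_1(k),p_2(k),0)$, where $p_1,p_2$ are its arguments. For a suitable tower $M_1$, the first partial derivatives of this function are bounded by $M_1(k)$ within distance $1/M_1(k)$ of that point. For $\lfloor x/y\rfloor$ the reason is that $(x+\frac12)/y$ has distance at least $1/(2y)$ from $\mathbb Z$. Thus (3) follows by induction from the mean value theorem and the chain rule.

Apply (3) to the whole term and set $\varepsilon=1/E(t)$, with a sufficiently high tower $E$. We obtain expressions $A_0(t),A_1(t)$ such that, for large $k$,
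$$|A_\nu(t)-q_k|+|A_\nu'(t)|\le e^{-3t}\qquad\big(k\equiv\nu\!\!\pmod 2,\ \ |t-k|\le\tfrac23\big).\tag{4}$$
All non-constant denominators introduced by the replacements are at least $1/E(t)$. Hence some tower $L$ bounds $|A_\nu|$ and $|A_\nu'|$ for all large $t$.

$\mathbf{2^0}$ Define
$$w=\frac1{1+\exp(-L^2\cos\pi t)},\qquad F=wA_0+(1-w)A_1.$$
Then $w'=w(1-w)(2LL'\cos\pi t-\pi L^2\sin\pi t)$. Let $t\in[k,k+1]$ be large.

**a)** Suppose that $|\cos\pi t|\ge1/L$, and let $\nu$ be the parity of the integer nearest to $t$. The weight of $A_{1-\nu}$ is at most $e^{-L}$, so
$$|F-A_\nu|+|F'-A_\nu'|=O(L^4e^{-L})=o(e^{-3t}).$$
Both assertions follow from (4).

**b)** Suppose that $|\cos\pi t|<1/L$. Then (4) applies both to $k$ and to $k+1$, which gives the first assertion. Moreover, $F'=(A_0-A_1)w'+O(e^{-3t})$. If $q_{k+1}-q_k\ge2^{-k-1}$, then both $A_0-A_1$ and $w'$ have the sign $(-1)^{k+1}$. This gives the second assertion. $\square$

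**Theorem 2.4.**

*(i) For every admissible $f$, the exponents $n,m$ are computable and the limits $\alpha,\beta$ are limit computable.*

*(ii) Every non-zero limit computable number is the limit $\alpha$ of an admissible function with $n=m=0$.*

*(iii) A positive number equals $f(0)$ for some positive, strictly decreasing elementary $f$ if and only if it is left-c.e.*

**Proof.** An elementary function is computable on the compact subsegments of $(0,1)$. The sequence $\log_2|f(2^{-k})|+nk$ is bounded for large $k$, so $-k^{-1}\log_2|f(2^{-k})|$ approximates $n$ with error $O(1/k)$. Thus $n$ is computable, and so is $m$. Now $\alpha=\lim g(2^{-k})$ and $\beta=\lim g(1-2^{-k})$, which proves (i). If $f$ decreases, then $f(0)=\sup_kf(2^{-k})$ is left-c.e.

Conversely, let a machine print rationals $r_0,r_1,\dots$ converging to $\alpha\ne0$. Let $r_{i(k)}$ be the last one printed within $k$ steps, or $r_0$ if there is none. Then
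$$q_k=2^{-k}\big(\lfloor2^kr_{i(k)}\rfloor-1\big)$$
is a Kalmár sequence converging to $\alpha$. Take $F$ from Proposition 2.3 and put $G(t)=F(t)-e^{-t}$. For a large integer $T$, the function $f(x)=G(T+1/x)$, with $f(0)=\alpha$, is elementary and has no zeros in $[0,1]$. This proves (ii).

If $(r_i)$ is non-decreasing, then $q_{k+1}-q_k\ge2^{-k-1}$. Hence $G'(t)\ge e^{-t}-e^{-2t}>0$ for $t\ge T$, and $f$ is strictly decreasing. $\square$

**Remark 2.5.** Thus there is a sharp inequality $f(x)<\Omega$, $0<x<1$, whose left side is elementary, real analytic and strictly monotone. By Theorem 2.1, the arctangent cannot be eliminated from it. In contrast, values of exp-log terms without variables are computable [6].

Non-computable limits of sequences go back to Specker [22], and terms on the integers which simulate Turing machines are constructed in [12]. Elementary formulas with universal approximation properties are known [14, 24], but they have arbitrary real parameters at their disposal. The devices of extracting an integer part by an inverse trigonometric function, and of gluing shifted copies of it, appear in [24].

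We now turn to the output of the Remez algorithm. The constants $\alpha$ and $\beta$ can be arbitrary limit computable numbers, but the minimax data are confined to smaller classes.

**Theorem 2.6.**

*(i) For every admissible $f$ and every degree $d$, the error $\hat\delta$ is left-c.e. and the coefficients of $\hat P$ are weakly computable.*

*(ii) Let $d=1$. Every non-negative left-c.e. number is the error $\hat\delta$ for some admissible $f$ satisfying (2). Every weakly computable number is the slope of $\hat P$ for some such $f$.*

*(iii) If $f$ is admissible and $\alpha,\beta$ are computable, in particular if $f$ is admissible and arctan-free, then $\hat\delta$ and the coefficients of $\hat P$ are computable.*

**Proof.** (i) Let $P_k$ and $\delta_k$ be the minimax polynomial and error of $g$ on $X_k=\{j2^{-k}:0<j<2^k\}$, where $k\ge k_0$ and $|X_{k_0}|\ge d+2$. Since $|P_k|\le2\max|g|$ on $X_{k_0}$, the coefficients of all $P_k$ lie in one cube. A unique minimum point of a computable function on a cube can be computed, so $P_k$ and $\delta_k$ are computable uniformly in $k$.

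Every limit point of $(P_k)$ is a minimax polynomial on $[0,1]$. Hence $P_k\to\hat P$ and $\delta_k\uparrow\hat\delta$, and $\hat\delta$ is left-c.e. If $\hat\delta=0$, then $\hat P=P_k$ and we are done. Otherwise we may assume that $\delta_{k_0}>0$.

We follow the strong uniqueness argument of Newman and Shapiro [16]. There are points $x_0<\dots<x_{d+1}$ of $X_k$ and a sign $\sigma$ with $\sigma(-1)^i(g-P_k)(x_i)=\delta_k$. The functions $g-P_k$ are equicontinuous, so $x_{i+1}-x_i\ge\eta>0$ with $\eta$ independent of $k$. The numbers $y_i=\sigma(-1)^i(P_k-P_{k+1})(x_i)$ satisfy
$$y_i\le\delta_{k+1}-\delta_k,\qquad\sum_i\lambda_iy_i=0,\qquad\lambda_i=\prod_{j\ne i}|x_i-x_j|^{-1}\in[1,\eta^{-d-1}].$$
The equality says that a divided difference of order $d+1$ vanishes. It follows that $|y_i|\le(d+1)\eta^{-d-1}(\delta_{k+1}-\delta_k)$.

By Lagrange interpolation, each coefficient $c_k$ of $P_k$ satisfies $|c_{k+1}-c_k|\le C(\delta_{k+1}-\delta_k)$, with $C$ independent of $k$. So $\sum(c_{k+1}-c_k)$ converges absolutely. Summing the positive and negative parts separately expresses $\lim c_k$ as a difference of two left-c.e. numbers.

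(ii) The error $0$ is obtained for $f=1$. For a left-c.e. number $a>0$, let $h_a$ be a function from Theorem 2.4 (iii) with $h_a(0)=a$. Given a left-c.e. $\delta>0$, put
$$f(x)=g(x)=1+(1-2x)^2\,h_{2\delta}\big(x(1-x)\big).$$
Then $|g-1-\delta|\le\delta$, and $g-1-\delta$ takes the values $\delta,-\delta,\delta$ at $0,\frac12,1$. By the equioscillation theorem, $\hat P=1+\delta$ and $\hat\delta=\delta$.

A weakly computable number can be written as $b-a$ with $a,b$ positive and left-c.e. For a positive integer $N$ put
$$f(x)=g(x)=N+(1-x)h_a(x)+x\,h_b(1-x).$$
On $(0,1)$ this function lies strictly below its chord $\ell(x)=N+a+(b-a)x$. Therefore $\hat\delta=\frac12\max(\ell-g)$ and $\hat P=\ell-\hat\delta$. The slope is $b-a$, and (2) holds for large $N$.

(iii) For some rational $\eta>0$, the set $Y=\{0\}\cup[\eta,1-\eta]\cup\{1\}$ contains $d+2$ alternation points of $g-\hat P$. Hence $\hat P$ and $\hat\delta$ are the minimax polynomial and error on $Y$. Since $g$ is computable on $Y$, they are computable, as in (i). $\square$

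**Remark 2.7.** Theorem 2.1 of [1] concerns one implementation of the search for extremes, namely by zeros of the derivative. Theorem 2.6 (ii) gives one fixed elementary function for which no algorithm at all delivers the linear minimax error to arbitrary prescribed accuracy. Best approximation is known to be effective for a computable function supplied with a modulus of continuity [13]. In this example no computable modulus exists.

We have not classified the exponents completely. They are computable by Theorem 2.4 (i). Conversely, suppose that $n>0$ and $q_k-n=O(1/k)$ for a Kalmár sequence. Then $n$ is the exponent of $\exp(F(1/x)\log x)$, with $F$ from Proposition 2.3. We leave the remaining gap open.

**Problem 2.8.** *Is the exponent $n$ of every admissible function approximated with error $O(1/k)$ by a Kalmár sequence?*

## The Appendix

We prove the facts a), b), c) used in Theorem 2.1. Throughout, $\gamma=\lim F$ and $\partial_j=\partial/\partial u_j$.

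### $1^0$ Germs at a generic point

*Definable* will mean definable, without further parameters, in the ordered real field with $\exp$, the restrictions of $\sin$ to the segments $[-N,N]$, $N\in\mathbb N$, and the constants $\pi,\gamma$. There are countably many definable sets.

A point $u^*\in\mathbb R^s$ is *generic* if it lies in no definable set with empty interior. Every definable set containing such a point contains an open box around it. If $u^*$ is generic, so are its subtuples and the points $u^*/N$. By cell decomposition, so is $(u^*,v)$ for all but countably many $v$. The case $s=0$ is allowed.

Fix a generic $u^*$. A *neighbourhood* is a set $(T,\infty)\times U$, with $U$ an open box around $u^*$. Germs are taken with respect to these sets.

If a definable set $X$ contains $(T,\infty)\times\{u^*\}$, with $T$ rational, then the definable set $\{u:(T,\infty)\times\{u\}\subset X\}$ contains $u^*$. Hence $X$ contains a neighbourhood. By Proposition 1.1, each definable germ therefore has constant sign on a neighbourhood, and this sign can be read at $u=u^*$. So the definable germs form an ordered field. We write

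- $\Phi\preceq\Psi$ if $|\Phi|\le C|\Psi|$ for a constant $C$;
- $\Phi\asymp\Psi$ if $\Phi\preceq\Psi\preceq\Phi$;
- $\Phi\prec\Psi$ if $\Psi\ne0$ and $(\Phi/\Psi)(t,u^*)\to0$.

Exactly one of $\Phi\prec\Psi$ and $\Psi\preceq\Phi$ holds.

Let $\mathcal K$ be the smallest field of germs containing $\pi,t,\cos u_j,\sin u_j$ and closed under $\exp$, logarithms of positive germs and sines of bounded germs. Define $\mathcal K_0$ in the same way, without $t$. The elements of $\mathcal K$ are definable and analytic, and $\mathcal K$ is closed under partial derivatives.

A formula for $\Phi\in\mathcal K$ is defined on a whole neighbourhood, and the arguments of its sines are bounded there. Thus, substituting for $u_j$ a rational number close to $u_j^*$ gives another element of $\mathcal K$. We say that $\Phi$ *depends on* $u_j$ if $\partial_j\Phi\ne0$. If it does not, such a substitution removes $u_j$ from its formula.

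**Lemma A.** *If $\Phi\in\mathcal K$ is bounded, there is $A\in\mathcal K_0$ such that $\Phi(t,\cdot)\to A$ and $\partial_j\Phi(t,\cdot)\to\partial_jA$ uniformly near $u^*$. In particular, $\Phi\prec1$ implies $\partial_j\Phi\prec1$.*

**Proof.** Proposition 1.2, with $k=\{A(u^*):A\in\mathcal K_0\}$, gives $A\in\mathcal K_0$ with $\Phi-A\prec1$. So we may assume that $\Phi\prec1$.

The set of $u$ with $\Phi(t,u)\to0$ is definable, and hence contains a box around $u^*$. If $\partial_j\Phi\succeq1$, then $|\partial_j\Phi|\ge c>0$ on a neighbourhood, which contradicts the mean value theorem. So $\partial_j\Phi\prec1$ for all $j$. In particular, the functions $\Phi(t,\cdot)$ are equicontinuous near $u^*$ for large $t$, and their convergence is uniform on a smaller box. The same argument applies to $\partial_j\Phi$. $\square$

If $\Phi$ is unbounded, we apply the lemma to $1/\Phi$. Since the set $\{u:A(u)=\gamma\}$ is definable, fact **a)** holds for every $\Phi\in\mathcal K$.

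### $2^0$ An angle cannot be recovered from its sine and cosine

The next lemma, of the type of Risch's structure theorems [19], is the step which fails when the arctangent is allowed.

**Lemma B.** *Let $B$ be a germ at a point of $\mathbb R^r$, obtained from real constants and $\cos w_j,\sin w_j$ by arithmetic operations, $\exp$, $\log$ and $\sin$, all defined at that point. Let $V=\sum c_j\,\partial/\partial w_j$, where the real numbers $c_j$ are $\mathbb Q$-linearly independent. If $VB$ is constant, then $B$ is constant.*

**Proof.** We work in the field of complex-valued meromorphic germs. Let $C_V=\ker V$ and $\tau=w_1/c_1$, so that $V\tau=1$ and $w_j\in C_V(\tau)$.

The germ $B$ lies at the top of a finite chain of fields starting with $\mathbb C(e^{iw_1},\dots,e^{iw_r})$. Each step adjoins $y=e^h$, $y=e^{ih}$ or $y=\log h$, where $h$ is a real analytic germ in the preceding field, positive in the last case. We prove two assertions for each field $\mathcal L$ of the chain, where $p$ is its transcendence degree over $\mathbb C$.

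**(I)** There are analytic germs $x_1,\dots,x_p$, each real or purely imaginary, which are $\mathbb Q$-linearly independent modulo $C_V$. They satisfy $x_j=iw_j$ for $j\le r$, $x_j\in\mathcal L$ for $j>r$, and $e^{x_j}\in\mathcal L$ for all $j$.

**(II)** If $b\in\mathcal L$ and $Vb\in\mathbb C$, then $b\in\mathbb C$.

First, (I) implies (II). By Proposition 1.3, the field $C_V(\mathcal L,\tau)$ has transcendence degree at least $p+1$ over $C_V$. A non-constant $b$ belongs to a transcendence basis of $\mathcal L$ over $\mathbb C$. If $Vb\in\mathbb C$, then $b\in C_V(\tau)$, and that degree would be at most $p$.

Assertion (I) holds for the first field, by the independence of the $c_j$. Suppose that it holds for $\mathcal L$. If $y$ is algebraic over $\mathcal L$, we keep the same $x_j$. Otherwise we add $x=h$, $x=ih$ or $x=\log h$, respectively. It remains to exclude a relation
$$\xi=Nx-\sum n_jx_j\in C_V$$
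with integer coefficients and $N\ne0$.

In the first two cases, $Nx-\sum_{j>r}n_jx_j$ lies in $\mathcal L$ and has constant $V$-derivative. It is constant by (II), so $y^N\in\mathcal L$.

In the third case, $e^\xi\in\mathcal L\cap C_V=\mathbb C$, so $\xi$ is constant. Since $\operatorname{Re}x_j\in\mathcal L$ for all $j$, taking real parts gives $y=x\in\mathcal L$.

Both conclusions contradict the transcendence of $y$. $\square$

### $3^0$ Systems of phases

A *system* consists of a generic $u^*\in\mathbb R^s$, unbounded germs $\Theta_1,\dots,\Theta_s\in\mathcal K$ (the *phases*) and non-zero germs $\omega_1,\dots,\omega_s\in\mathcal K$ (their *speeds*), such that:

**(S1)** $D\Theta_j=\omega_j$, where $D=\partial_t+\sum_i\omega_i\partial_i$;

**(S2)** $\Theta_j$ and $\omega_j$ depend only on $t$ and on variables $u_i$ with $\omega_i\prec\omega_j$;

**(S3)** $\sum q_j\omega_j\asymp\max\{|\omega_j|:q_j\ne0\}$ for all rationals $q_j$, not all zero.

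A *level* is a class $J$ of indices under the relation $\omega_i\asymp\omega_j$. If $\omega$ is one of the speeds of $J$, then by (S3) the limits of $\omega_j/\omega$ at $u^*$, for $j\in J$, are $\mathbb Q$-linearly independent. We put
$$Z=\{(t,u):\ u_j\equiv\Theta_j(t,u)\!\!\pmod{2\pi}\ \text{ for all }j\}.$$

**Lemma C.** *For every system, $Z$ meets every neighbourhood.*

**Proof.** We use induction on the number of levels, the case $s=0$ being trivial. Let $J$ be the fastest level, $j_0\in J$ and $\omega=\omega_{j_0}$. Write $u=(y,w)$, where $w=(u_j)_{j\in J}$. No phase or speed depends on $w$, and the indices outside $J$ form a system, with its own set $Z'$.

For $j\in J$ let $c_j$ be the limit of $\omega_j/|\omega|$ at $u^*$. Let $\varepsilon>0$. By Kronecker's theorem there is $\Lambda>0$ such that $\{\tau c:0\le\tau\le\Lambda\}$ is $\varepsilon$-dense modulo $2\pi$ in the maximum norm.

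By Lemma A we can choose first $\rho\in(0,\varepsilon)$ and then an arbitrarily large $T$ with the following properties on the set $t>T$, $|y-y^*|\le2\rho$. All phases and speeds are defined and satisfy (S1), $|\Theta_{j_0}|\to\infty$ uniformly, and
$$\Big|\frac{\omega_j}{|\omega|}-c_j\Big|<\frac\varepsilon\Lambda\quad(j\in J),\qquad\Big|\frac{\omega_i}{\omega}\Big|<\frac\rho\Lambda\quad(i\notin J).\tag{5}$$

Take $(t_0,y_0)\in Z'$ with $t_0>T$ and $|y_0-y^*|<\rho$. Solve $y_i'=\omega_i(t,y)$, $i\notin J$, with $y(t_0)=y_0$. Along this solution each $\Theta_j$ has derivative $\omega_j$, by (S1). In particular, the solution stays in $Z'$.

Put $\tau(t)=\int_{t_0}^t|\omega|\,dt$. By (5), $|y-y_0|<\rho$ as long as $\tau\le\Lambda$, so the solution can be continued that long. The function $\tau$ does reach $\Lambda$, since otherwise $\Theta_{j_0}(t,y(t))$ would stay bounded. Again by (5), for $0\le\tau\le\Lambda$,
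$$|\Theta_j(t,y(t))-\Theta_j(t_0,y_0)-\tau c_j|<\varepsilon\qquad(j\in J).$$
Hence at some moment $(\Theta_j)_{j\in J}$ is congruent to a point $w$ with $|w-w^*|<2\varepsilon$. Then $(t,y(t),w)\in Z$. $\square$

This proves fact **b)**.

### $4^0$ Absence of cancellation

**Lemma D.** *In a system, let $J$ be a level and $\omega$ one of its speeds. Suppose that $\Psi\in\mathcal K$ depends on no $u_i$ with $\omega_i\succ\omega$.*

*(i) If $\Psi$ is bounded, then $D\Psi-\sum_{j\in J}\omega_j\partial_j\Psi\prec\omega$.*

*(ii) In all cases, $\omega\,\partial_j\Psi\preceq D\Psi$ for $j\in J$.*

**Proof.** (i) A slowest phase $\Theta_i$ depends only on $t$ and is unbounded. If $\partial_t\Psi\succeq\Theta_i'$, integration at $u=u^*$ would show that $\Psi$ is unbounded. So $\partial_t\Psi\prec\omega_i\preceq\omega$. The terms $\omega_l\partial_l\Psi$ with $\omega_l\prec\omega$ are $\prec\omega$ by Lemma A.

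(ii) We proceed in three steps.

*Step 1. For any $\Psi\in\mathcal K$, if $W=\partial_j\Psi\ne0$, then $\partial_jW/W\succeq1$.*

Otherwise $\partial_j\log|W|\to0$ uniformly near $u^*$. Let a bar denote the substitution $u_j=r$, with $r$ rational and close to $u_j^*$. Then $W/\overline W\to1$ uniformly on a box around $u^*$ whose $j$-th side contains $r$. Integration in $u_j$ gives
$$\frac{\Psi-\overline\Psi}{\overline W}\longrightarrow u_j-r.$$
The left side is in $\mathcal K$, so $u_j-r\in\mathcal K_0$ by Lemma A. When the other variables are fixed, this contradicts Lemma B.

*Step 2. A counterexample produces another counterexample.*

Suppose that (ii) fails for $\Psi_0$. Let $W_0=\partial_j\Psi_0$ have the largest absolute value among the derivatives with index in $J$. Then $D\Psi_0=\varepsilon\omega W_0$, with $W_0\ne0$ and $\varepsilon\prec1$.

By (S2), $\partial_j\omega=0$ and $\partial_jD\Psi_0=D\partial_j\Psi_0$. Applying $\partial_j$ and dividing by $W_0$, we find for $\Psi_1=\log|W_0|$ that
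$$D\Psi_1=\omega\,(\partial_j\varepsilon+\varepsilon\,\partial_j\Psi_1).$$
Let $W_1$ have the largest absolute value among the $\partial_i\Psi_1$, $i\in J$. By Step 1, $W_1\succeq1$, and by Lemma A, $\partial_j\varepsilon\prec1$. Hence $D\Psi_1\prec\omega W_1$, so (ii) fails for $\Psi_1$. Iteration gives germs $\Psi_l,W_l$ with
$$\Psi_{l+1}=\log|W_l|,\qquad W_l\succeq1,\qquad D\Psi_l\prec\omega W_l\qquad(l\ge1).\tag{6}$$

*Step 3. The sequence (6) cannot exist.*

Suppose that $W_l\asymp1$ for some $l\ge1$. Then $\Psi_{l+1}$ is bounded, with a limit $B\in\mathcal K_0$, and $W_{l+1}\preceq1$. By (i) and (6),
$$\sum_{j\in J}c_j\,\partial_jB=0,\qquad c_j=\lim_{t\to\infty}\omega_j/\omega.$$
Fix the variables outside $J$ at their values in $u^*$. The $c_j$ become $\mathbb Q$-linearly independent constants, and Lemma B gives $\partial_jB(u^*)=0$ for $j\in J$. Thus $W_{l+1}\prec1$, contrary to (6).

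So $W_l\succ1$ for all $l\ge1$. We have $W_{l+1}=\partial_iW_l/W_l$ for some $i\in J$. Lemma A, applied to $|W_l|^{-1/N}\prec1$, therefore gives $W_{l+1}^N\prec W_l$ for every $N$. Distinct monomials in $W_1,W_2,\dots$ then have distinct orders of growth, so these germs are algebraically independent over $\mathbb Q$.

On the other hand, they all lie in one finitely generated field. Indeed, the field generated by the $\cos u_j,\sin u_j$, the subformulas of $\Psi_0$ and the cosines of the arguments of its sines is closed under all $\partial_j$. This is a contradiction. $\square$

### $5^0$ Construction of the system for $F$

**Lemma E.** *Given a system and $\Psi\in\mathcal K$, one can add at most one phase so that, in the resulting system, $\Psi=\sum q_j\Theta_j+B$ with rational $q_j$ and bounded $B\in\mathcal K$.*

**Proof.** Let $\mathcal S$ be the set of all germs $\Psi-\sum q_j\Theta_j-B$ formed in the given system. If $0\in\mathcal S$, nothing has to be added. Otherwise all elements of $\mathcal S$ are unbounded.

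Call $\Theta\in\mathcal S$ *pure* if $\omega_j\prec D\Theta$ for every $u_j$ on which $\Theta$ depends. A pure germ has $D\Theta\ne0$; if it depends on $t$ alone, this is because it is unbounded.

Every $\Theta\in\mathcal S$ can be made pure by a bounded change which introduces no new variables. Indeed, if $0\ne\partial_j\Theta\preceq1$, we substitute a nearby rational for $u_j$, which changes $\Theta$ by a bounded germ. After finitely many such steps, $\partial_j\Theta\succ1$ for all remaining variables. Lemma D (ii), applied to the fastest of them, gives purity.

Choose a pure $\Theta\in\mathcal S$ for which the number of indices $j$ with $\omega_j\preceq D\Theta$ is smallest. We claim that $\omega_1,\dots,\omega_s,D\Theta$ satisfy (S3).

If they do not, there are a level $J$ with speeds $\asymp D\Theta$ and rationals $q_j$ such that
$$\Xi=\Theta-\sum_{j\in J}q_j\Theta_j\quad\text{satisfies}\quad D\Xi\prec D\Theta.$$
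By purity and (S2), $\Xi$ depends only on $t$ and on variables slower than $J$. Make $\Xi$ pure as above. By Lemma D (i), this changes $D\Xi$ by a germ $\prec D\Theta$. We obtain a pure element of $\mathcal S$ whose derivative is $\prec\omega_j$ for $j\in J$, contrary to the choice of $\Theta$.

It remains to extend $u^*$ to a generic point of $\mathbb R^{s+1}$ and to put $\Theta_{s+1}=\Theta$, $\omega_{s+1}=D\Theta$. Condition (S1) is clear, and (S2) follows from purity. $\square$

Say that a function $H(t)$ is *represented* by $\Phi\in\mathcal K$ if $H(t)=\Phi(t,u)$ at all points of $Z$ in some neighbourhood. Adding a phase preserves representations.

So does *rescaling* by a positive integer $N$. This replaces $u^*$ by $u^*/N$, the phases by $\Theta_j(t,Nu)/N$, the speeds by $\omega_j(t,Nu)/N$, and a representing germ by $\Phi(t,Nu)$. These germs belong to the new field $\mathcal K$, because $\cos Nu_j$ and $\sin Nu_j$ are polynomials in $\cos u_j,\sin u_j$. Conditions (S1)–(S3) persist. If $(t,u)$ is in the new set $Z$, then $(t,Nu)$ is in the old one.

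We start with the empty system and represent the subexpressions of $F$ one after another. Constants, $t$, sums, differences, products and exponentials cause no difficulty. A germ has constant sign on a neighbourhood, and that neighbourhood meets $Z$ by Lemma C. Hence a denominator is represented by a non-zero germ, and the argument of a logarithm by a positive one. This settles quotients and logarithms.

Finally, consider $\sin H$, where $H$ is represented by $\Psi$. By Lemma E and a rescaling, we may assume that $\Psi=\sum n_j\Theta_j+B$ with integers $n_j$ and bounded $B$. On $Z$ we then have
$$\sin H(t)=\sin\Big(\sum n_ju_j\Big)\cos B+\cos\Big(\sum n_ju_j\Big)\sin B,$$
and the right side belongs to $\mathcal K$.

Thus $F$ is represented in some system. This proves fact **c)** and completes the proof of Theorem 2.1.
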